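# NECESSARY CONDITIONS FOR VARIATIONAL PROBLEMS WITH SEMICONTINUOUS DEPENDENCE ON THE STATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an approximate Euler–Lagrange inclusion, with Fréchet subderivatives and an error that is small in norm, for single and multiple integrals whose integrand is only lower semicontinuous, and possibly infinite, in the state. Near the minimizer the integrand is assumed to be integrably bounded below and uniformly continuous in the derivative, and any endpoint cost to be continuous. No convexity, Lipschitz condition or constraint qualification is needed. For differential inclusions with an arbitrary closed graph, measurable in time, we obtain an exact alternative: either the horizontal limiting normals are positively dependent at some instant, or the nonconvex Euler–Lagrange inclusion holds in Fritz John form with an adjoint arc of bounded variation.

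*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 49K10, 49K21.

*Key words and phrases.* Euler–Lagrange inclusion, discontinuous Lagrangians, differential inclusions, state constraints, fuzzy calculus.

## 1. Introduction

Borwein, Treiman and Zhu [5] showed that the multiplier rule survives the loss of Lipschitz continuity and of all constraint qualifications, provided it is stated with Fréchet subderivatives at nearby points. Their theorem concerns finitely many constraints in a reflexive space, and it was carried to Asplund spaces in [17]. The price is an error term that is only weakly small. For semicontinuous functions the underlying sum rule fails in norm in every infinite dimensional Banach space [21], and the available norm versions assume some uniform lower semicontinuity of the data [11, 15].

The difference between the two topologies matters in the calculus of variations. Weak limits convexify, so a weakly small error leads only to the Euler–Lagrange inclusion with Clarke's generalized gradient [7]. The sharper inclusion

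$$\dot p(t)\in\operatorname{co}\{\xi:(\xi,p(t))\in\partial L(t,\bar x(t),\dot{\bar x}(t))\},\tag{1}$$

in which $\partial$ is the limiting subderivative, was reached for nonconvex problems in [12, 14, 16, 22] and extended in [8, 13]. These results, and all their successors known to us, control the dependence on the state by a hypothesis of Lipschitz or Tonelli–Morrey type. State constraints have to be listed separately [23]. For data that are discontinuous in the state one has the convex theory [18], the DuBois-Reymond condition for autonomous problems [10], and conditions for particular jumps [3].

We show that the approach of [5] works here, in norm, with no regularity in the state beyond lower semicontinuity. Theorem 2.1 is an approximate Euler–Lagrange inclusion in normal form for single and multiple integrals. It assumes an integrable lower bound, uniform continuity in the derivative and a continuous endpoint cost. It allows arbitrary closed state constraints, and it applies where uniform lower semicontinuity fails. Theorem 3.2 treats differential inclusions under no hypothesis other than closedness and measurability. It is an exact alternative in the manner of [5, Corollary 2.6], and it gives a version of (1) for nonconvex dynamics whose discontinuities may be dense.

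The usual proofs decouple the state by a penalty, which can lower the value of a nonconvex problem (Example 2.4). We decouple only the derivative. If no multiplier for the state exists, the minimax theorem produces a Lipschitz vector field along which all nearby subderivatives are bounded from above. This bound makes the flow of the field an admissible variation, however irregular the integrand is, and the variation contradicts minimality. The ingredients are classical. Decoupling and penalization by distance functions are used in [8, 12, 14, 22], separation is the standard route to subgradients of integrals [7, Section 2.7], and bounds on subderivatives are turned into trajectories by the viability theorem [9].

Both results rest on Theorem 2.6. We do not know whether Theorem 2.1 remains true without continuity in the derivative.

## 2. Necessary conditions for integral functionals

For a lower semicontinuous function $f$ on a Euclidean space, $z^*\in D_Ff(z)$ means that $f(z)$ is finite and $f(z')\ge f(z)+\langle z^*,z'-z\rangle-o(|z'-z|)$. We write $\delta_C$ for the indicator function of $C$ and put $N_F(C,z):=D_F\delta_C(z)$.

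Let $T\subset\mathbb R^m$ be bounded and open, and let $\Gamma\subset\overline T$ be closed, possibly empty. Let $X$ be the Banach space of Lipschitz maps $u:\overline T\to\mathbb R^n$ that vanish on $\Gamma$, with $\|u\|:=\sup|u|+\operatorname{Lip}u$. Fix $t_1,\dots,t_d\in\overline T$ and put $Ex:=(x(t_1),\dots,x(t_d))$. Let $L:T\times\mathbb R^n\times\mathbb R^{n\times m}\to\mathbb R\cup\{\infty\}$ be a *normal integrand*: $L(t,y,v)$ is Lebesgue$\,\otimes\,$Borel measurable and lower semicontinuous in $(y,v)$. Its subderivatives are taken in $(y,v)$. Given a Lipschitz map $\bar x$, we study

$$\mathcal P:\qquad\text{minimize } J(x):=\ell(Ex)+\int_TL(t,x,\nabla x)\,dt\quad\text{subject to } x\in\bar x+X.$$

We suppose that $\bar L(t):=L(t,\bar x(t),\nabla\bar x(t))$ is integrable. We also suppose that there is $r>0$ such that the following hold for almost every $t$, all $y$ within $r$ of $\bar x(t)$ and all $v,v'$ within $r$ of $\nabla\bar x(t)$.

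- **(H1)** $L(t,y,v)\ge-\beta(t)$, where $\beta$ is integrable.
- **(H2)** $L(t,y,v')\le L(t,y,v)+\omega(t,|v-v'|)$, where each $\omega(\cdot,s)$ is integrable and $\omega(t,s)$ decreases to $0$ as $s\downarrow0$.
- **(H3)** $\ell$ is finite and continuous on the closed ball of radius $r$ about $E\bar x$.

Let $V$ be the set of fields $h:\overline T\times\mathbb R^n\to\mathbb R^n$ with $|h|\le1$ and $\operatorname{Lip}h\le1$ that vanish on $\Gamma\times\mathbb R^n$. Write $h[x](t):=h(t,x(t))$.

**Theorem 2.1.** *Assume (H1)–(H3), and let $\bar x$ be a local solution of $\mathcal P$ for the norm of $X$. Then for every $\varepsilon>0$ there are $x\in\bar x+X$, measurable $y,v$, integrable $\xi,q$ and vectors $a,\zeta$ such that:*

*(a) each of $\|x-\bar x\|$, $\|y-\bar x\|_\infty$, $\|v-\nabla\bar x\|_\infty$, $\|L(\cdot,y,v)-\bar L\|_1$ and $|a-E\bar x|$ is less than $\varepsilon$;*

*(b) $\zeta\in D_F\ell(a)$, and $(\xi(t),q(t))\in D_FL(t,y(t),v(t))$ almost everywhere;*

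*(c) for every $h\in V$,*

$$\Big|\int_T\big(\langle\xi,h(t,y)\rangle+\langle q,\nabla h[x]\rangle\big)\,dt+\langle\zeta,Eh[x]\rangle\Big|\le\varepsilon.$$

Fields that do not depend on $y$ already give the familiar form of the adjoint equation.

**Corollary 2.2.** *Under the hypotheses of Theorem 2.1, objects satisfying (a) and (b) can be chosen with the following properties.*

*(i) If $\Gamma=\partial T$ and $\ell=0$, there is $p\in L^1$ with $\operatorname{div}p=\xi$ in distributions and $\|p-q\|_1\le\varepsilon$.*

*(ii) If $T=(0,1)$, $\Gamma=\emptyset$ and $Ex=(x(0),x(1))$, there is an absolutely continuous $p$ with $\dot p=\xi$, $\|p-q\|_1\le\varepsilon$ and $|(p(0),-p(1))-\zeta|\le\varepsilon$.*

*Proof.* (i) By the Arzelà–Ascoli and Krein–Šmulian theorems, $\nabla X$ is weak-star closed in $L^\infty$, and the functional $\nabla u\mapsto\int(\langle\xi,u\rangle+\langle q,\nabla u\rangle)$ is weak-star continuous on it. By (c) its norm is at most $(1+\operatorname{diam}T)\varepsilon$. It is therefore represented by some $e\in L^1$ whose norm is at most twice this bound. Put $p:=q-e$, having started from a smaller $\varepsilon$.

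(ii) Write $\zeta=(\zeta^0,\zeta^1)$ and put $p(t):=\zeta^0+\int_0^t\xi$. For $h=h(t)$ the expression in (c) equals

$$\int_0^1\langle q-p,\dot h\rangle\,dt+\langle p(1)+\zeta^1,h(1)\rangle.$$

Test first with constants, and then with all $h$ such that $h(1)=0$ and $|\dot h|\le1$. $\square$

*Remark 2.3.* (a) If $\bar x$ is not Lipschitz, the theorem applies at $0$ to the integrand $L(t,\bar x(t)+y,\nabla\bar x(t)+v)$. Corollary 2.2 is unchanged.

(b) A weakly small error would say less. Take $L=-|v|-y$ on $(0,1)$, with zero boundary values, and the candidate $\bar x=0$. Then $\xi=-1$ and $q=\pm1$. An oscillating $q$ approximates $p(t)=\frac12-t$ weakly, whereas Corollary 2.2 rejects the candidate.

(c) Fields that depend on $y$ detect curved constraints. Let $\Gamma=\partial T$, $\ell=0$ and $L=\frac12|v|^2+\delta_{\mathbb S}(y)$, where $\mathbb S$ is the unit sphere. Then $q=v$, and $\xi$ is parallel to $y$. Near $\mathbb S$ take $h=\varphi(t)\Omega y$, with $\Omega$ antisymmetric and $\varphi$ a small test function. As $\varepsilon\to0$, (c) gives the harmonic map equation in the form $\int\langle\nabla\bar x,\nabla(\varphi\Omega\bar x)\rangle=0$.

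**Example 2.4.** On $(0,1)$ let $\ell=0$ and $L(t,y,v)=\delta_{\{0\}}(y)-|v|+g(t)v$, where $g=0$ on $(0,\frac12)$ and $g=4$ elsewhere. Only $\bar x=0$ has finite cost, and (H1)–(H3) hold. For any $s>0$ there are sawtooth arcs $x_j\to0$ uniformly with $|\dot x_j|=s$, and $\int L(t,0,\dot x_j)\,dt\to-s$. Thus decoupling the state lowers the value in every neighborhood of $\bar x$, and uniform lower semicontinuity fails. Every subderivative has $q=g(t)\pm1$. Hence the $L^1$ norm in Corollary 2.2 cannot be replaced by the uniform norm. Nor can the Weierstrass condition be added, since $L(t,0,v)-qv$ has no minimum in $v$.

The proofs use two facts from finite dimensional analysis.

- **Horizontal normals** [19, Theorem 8.9]. If $f$ is lower semicontinuous and $(z^*,0)\in N_F(\operatorname{epi}f,(z,f(z)))$, then $z^*=\lim\tau_jz_j^*$, where $\tau_j\downarrow0$, $z_j^*\in D_Ff(z_j)$ and $(z_j,f(z_j))\to(z,f(z))$.
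- **Viability** [9, Section 4.2]. Let $C$ be closed, and let $\Phi$ be an upper semicontinuous multifunction of linear growth with nonempty compact convex values. Suppose that $\min_{w\in\Phi(z)}\langle z^*,w\rangle\le0$ for all $z\in C$ and $z^*\in N_F(C,z)$. Then from each point of $C$ there starts a solution of $\dot z\in\Phi(z)$ on $[0,\infty)$ that stays in $C$.

The graph of $D_FL$ is Lebesgue$\,\otimes\,$Borel measurable, because its defining inequality need only be tested on countably many measurable selections of $\operatorname{epi}L(t,\cdot)$ with dense values. We therefore use the measurable projection and selection theorems [6, Chapter III] without further comment.

**Lemma 2.5.** *Let $f(y,v)$ be lower semicontinuous with $f(y_0,v_0)=0$. Let $h:\mathbb R^n\to\mathbb R^n$ be Lipschitz with $|h|\le1$, and let $y_s$ be its integral curve from $y_0$. Suppose that, for some $b\in\mathbb R$, some $q_0$ and some $M,\rho>0$,*

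$$\langle\xi,h(y)\rangle\le b+M|q-q_0|+Mf(y,v)^+$$

*whenever $|(y,v)-(y_0,v_0)|<\rho$ and $(\xi,q)\in D_Ff(y,v)$. Then for $0<s<\min\{1/M,\rho/(1+M)\}$ there is $w$ with $|w|\le Ms$ and*

$$f(y_s,v_0+w)\le\langle q_0,w\rangle+sb+Ms^2(|b|+M|q_0|).$$

*Proof.* Let $O$ be the open set of $(y,v,\alpha)$ with $|(y,v)-(y_0,v_0)|<\rho$. On $O$ define

$$\Phi(y,v,\alpha):=\{(h(y),\,w,\,b+\langle q_0,w\rangle+M\alpha^+):|w|\le M\}.$$

Off $O$ take the convex hull of this set and $0$, so that the viability condition is trivial there. For a normal $(\xi,q,-\tau)$ to $\operatorname{epi}f$ at a point of $O$, the condition reads

$$\langle\xi,h(y)\rangle\le M|q-\tau q_0|+\tau(b+M\alpha^+).$$

If $\tau>0$, then $\alpha=f(y,v)$ and this is the hypothesis. If $\tau=0$, the vector is also normal at $(y,v,f(y,v))$, and the inequality follows by approximating this horizontal normal.

Hence there is a trajectory $(y_s,v_s,\alpha_s)$ in $\operatorname{epi}f$ from $(y_0,v_0,0)$, and it stays in $O$ for $s<\rho/(1+M)$. Put $k:=|b|+M|q_0|$. Gronwall's inequality gives $\alpha_s^+\le2ks$ when $Ms\le1$. Integrating once more, we find $\alpha_s\le sb+\langle q_0,v_s-v_0\rangle+Mks^2$. $\square$

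The next theorem plays the role that the description of normals to a level set plays in [5]. It represents subderivatives of an integral functional by subderivatives of its integrand, and it does not use (H2).

**Theorem 2.6.** *Let $L$ be a normal integrand, let $x$ be Lipschitz and $v_0$ measurable, and put $z_0:=(x,v_0)$. Suppose that $L_0:=L(\cdot,z_0)$ is integrable and that, for some $r_0>0$, $L(t,z)$ has an integrable lower bound for $|z-z_0(t)|\le r_0$. Let $p_0,q_0\in L^1$, $\zeta\in\mathbb R^{nd}$ and $\eta\ge0$, and put*

$$\Lambda(u):=\int_T\langle p_0,\nabla u\rangle\,dt+\langle\zeta,Eu\rangle.$$

*Assume that, as $(u,w)\to0$ in $X\times L^\infty$,*

$$\int_T\big(L(t,x+u,v_0+w)-L_0-\langle q_0,w\rangle\big)\,dt+\Lambda(u)\ge-\eta\|u\|-o(\|u\|+\|w\|_\infty).\tag{2}$$

*Then for every $\varepsilon>0$ there are measurable $y,v$ and integrable $\xi,q$ such that $(\xi,q)\in D_FL(t,y,v)$ and $|(y,v)-z_0|<\varepsilon$ almost everywhere,*

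$$\|q-q_0\|_1+\|L(\cdot,y,v)-L_0\|_1<\varepsilon,\tag{3}$$

*and, with $c:=3+2\operatorname{Lip}x$,*

$$\Big|\int_T\langle\xi,h(t,y)\rangle\,dt+\Lambda(h[x])\Big|\le c\eta+\varepsilon\qquad\text{for all }h\in V.\tag{4}$$

*Proof.* By lower semicontinuity and dominated convergence, there is a positive $\rho<\min\{r_0,\varepsilon\}$ such that

$$\beta_0(t):=L_0(t)-\min\{L(t,z):|z-z_0(t)|\le\rho\}$$

has integral less than $\varepsilon/2$. Fix $M>2(c\eta+\varepsilon)/\varepsilon$. Let $G(t)$ be the set of $g=(y,v,\xi,q)$ with $|(y,v)-z_0(t)|<\rho$ and $(\xi,q)\in D_FL(t,y,v)$. Put

$$\pi(t,g):=|q-q_0(t)|+(L(t,y,v)-L_0(t))^+.$$

Call a measurable selection $g$ of $G$ *admissible* if $\xi$ and $\pi(\cdot,g)$ are integrable.

An admissible selection $g^0$ exists. To see this, minimize $L(t,z)+(1+\beta_0(t))\rho^{-2}|z-z_0(t)|^2$ over $|z-z_0(t)|\le\rho$. Every minimizer is interior and satisfies $L\le L_0$, and $L$ has there a subderivative of norm at most $2(1+\beta_0(t))/\rho$.

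The set $V$ is convex, and it is compact and metrizable for locally uniform convergence. For admissible $g$ define

$$R_g(h):=\int_T\big(\langle\xi,h(t,y)\rangle-M\pi(t,g)\big)\,dt+\Lambda(h[x]).$$

This is a continuous affine function on $V$, because uniform convergence with bounded Lipschitz constants implies weak-star convergence of gradients.

*Step 1. The closure of $\{R_g\}$ in $C(V)$ is convex.* Let $g,g'$ be admissible and $0<\theta<1$. Choose measurable sets $A_j$ with $1_{A_j}\to\theta$ weak-star in $L^\infty$. Let $g_j$ equal $g$ on $A_j$ and $g'$ elsewhere. Then $R_{g_j}\to\theta R_g+(1-\theta)R_{g'}$ pointwise. Since $|\xi_j|\le|\xi|+|\xi'|$, the sequence is equicontinuous, so the convergence is uniform.

*Step 2. For each $h\in V$ we have $\sup_gR_g(h)\ge-c\eta$.* Put

$$b(t):=\sup_{g\in G(t)}\big(\langle\xi,h(t,y)\rangle-M\pi(t,g)\big).$$

This function is measurable, and $g^0$ gives it an integrable lower bound. Moreover,

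$$\sup_gR_g(h)=\int_Tb\,dt+\Lambda(h[x]).$$

Indeed, we can select $g(t)$ so that the bracket exceeds $\min\{b(t),N\}-1/N$, and replace it by $g^0(t)$ where $|\xi|+\pi>N'$. Letting $N'\to\infty$ and then $N\to\infty$ gives the identity. We may therefore assume that $b$ is integrable.

Let $x_s(t)$ solve $\partial_sx_s=h(t,x_s)$ with $x_0=x$, and put $u_s:=x_s-x$. Then $u_s$ vanishes on $\Gamma$, $|u_s|\le s$, and $u_s/s\to h[x]$ uniformly. Gronwall's inequality gives $\operatorname{Lip}u_s\le(1+\operatorname{Lip}x)(e^s-1)$. Hence $\|u_s\|\le cs$ for $s\le1$, and $\Lambda(u_s)/s\to\Lambda(h[x])$.

By the definition of $b$, Lemma 2.5 applies to $L(t,\cdot)-L_0(t)$ for almost every $t$. The range of $s$ in the lemma does not depend on $t$. For small $s$ we thus obtain a measurable $w_s$ with $|w_s|\le Ms$ and

$$\int_T\big(L(t,x+u_s,v_0+w_s)-L_0-\langle q_0,w_s\rangle\big)\,dt\le s\int_Tb\,dt+O(s^2).$$

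Insert this in (2), divide by $s$ and let $s\downarrow0$. The result is $\int b+\Lambda(h[x])\ge-c\eta$.

*Step 3. Conclusion.* By Steps 1 and 2 and the minimax theorem [20],

$$\sup_g\min_{h\in V}R_g(h)=\min_{h\in V}\sup_gR_g(h)\ge-c\eta.$$

Choose $g$ with $R_g>-c\eta-\varepsilon$ on $V$. Since $V=-V$ and $\pi\ge0$, this gives (4). Taking $h=0$ gives $\int\pi(t,g)\,dt<\varepsilon/2$. Together with $(L_0-L(\cdot,y,v))^+\le\beta_0$, this proves (3). $\square$

*Proof of Theorem 2.1.* Fix $0<\rho<r/3$. Let $B$ be a closed ball about $\bar x$ in $\bar x+X$ on which $J\ge J(\bar x)$ and on which $|x-\bar x|$, $|\nabla x-\nabla\bar x|$ and $|Ex-E\bar x|$ are at most $\rho$. Put $k:=1+\omega(\cdot,\rho)$, and for $x\in B$ define

$$J_j(x):=\min_{|a-Ex|\le\rho}\{\ell(a)+j|a-Ex|^2\}+\int_T\min_{|v-\nabla x|\le\rho}\{L(t,x,v)+jk|v-\nabla x|^2\}\,dt.$$

By (H1) and Fatou's lemma, $J_j$ is lower semicontinuous. By (H2), wherever the inner minimum is finite its minimizers satisfy $|v-\nabla x|\le j^{-1/2}$. Similarly $|a-Ex|=O(j^{-1/2})$, uniformly on $B$. Hence (H2) and (H3) give positive numbers $\eta_j\to0$ with $J-\eta_j^2\le J_j\le J$ on $B$.

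Ekeland's principle [7, Theorem 7.5.1] provides $x_j\in B$ with $\|x_j-\bar x\|\le\eta_j$ and $J_j(x_j)\le J(\bar x)$ that minimizes $J_j+\eta_j\|\cdot-x_j\|$ over $B$. Let $a_j$ and a measurable $v_j$ attain the minima in $J_j(x_j)$, and put $L_j:=L(\cdot,x_j,v_j)$. Then $a_j\to E\bar x$ and $\|v_j-\nabla\bar x\|_\infty\to0$. Also

$$\int L_j\le J(\bar x)-\ell(a_j)\to\int\bar L,$$

while $\int(\bar L-L_j)^+\to0$ by lower semicontinuity and (H1). Therefore $\|L_j-\bar L\|_1\to0$.

For large $j$ the point $x_j$ is interior to $B$, the point $a_j$ is interior to its ball, and $\|v_j-\nabla x_j\|_\infty<\rho$. In particular $\zeta:=2j(Ex_j-a_j)$ belongs to $D_F\ell(a_j)$. For small $(u,w)$ we may use $a_j$ and $v_j+w$ as competitors in $J_j(x_j+u)$. Expanding the squares gives (2) at $(x_j,v_j)$, with

$$p_0=q_0=2jk(\nabla x_j-v_j),\qquad\eta=\eta_j.$$

Apply Theorem 2.6 with accuracy $1/j$. The functions $\nabla h[x_j]$ are bounded uniformly in $j$ and $h\in V$. By (3), replacing $p_0$ by $q$ in (4) therefore costs $O(1/j)$. All the conclusions hold once $j$ is large. $\square$

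## 3. Necessary conditions for differential inclusions

We now allow arbitrary constraints on the velocity and the endpoints, and pass to exact conditions.

**3.1. Notation and Terminology.** For $t\in[0,1]$ let $S(t)$ be a closed subset of $\mathbb R^n\times\mathbb R^n$ that depends measurably on $t$. Put $F(t,y):=\{v:(y,v)\in S(t)\}$. These sets may be empty, unbounded or nonconvex. Let $\ell:\mathbb R^{2n}\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, and put $Ex:=(x(0),x(1))$. Over absolutely continuous arcs we consider

$$\mathcal Q:\qquad\text{minimize }\ell(Ex)\quad\text{subject to }\dot x(t)\in F(t,x(t))\text{ a.e.}$$

A *local solution* is a feasible arc $\bar x$ of finite cost that is optimal in some $W^{1,1}$ neighborhood of itself. The *limiting normal cone* $N(C,z)$ consists of the limits of vectors in $N_F(C,z_j)$ as $z_j\to z$.

**Definition 3.1.** The cone $\Sigma(t)$ of *horizontal limiting normals* consists of all $\xi$ for which there are $t_j\to t$, $y_j\to\bar x(t)$, arbitrary $v_j$ and

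$$(\xi_j,q_j)\in N_F(S(t_j),(y_j,v_j))\quad\text{with}\quad(\xi_j,q_j)\to(\xi,0).$$

A velocity $v\in F(t,\bar x(t))$ is *persistent* if $\operatorname{dist}(v,F(t,y))\to0$ as $y\to\bar x(t)$ through points where $F(t,y)\ne\emptyset$.

**3.2. Necessary Conditions.**

**Theorem 3.2.** *Let $\bar x$ be a local solution of $\mathcal Q$. Then at least one of the following holds.*

*(A1) For some $t\in[0,1]$, a nonempty finite family of nonzero vectors in $\Sigma(t)$ has sum zero.*

*(A2) There are $\lambda\ge0$, $\xi\in L^1$, a finite $\mathbb R^n$-valued Borel measure $\nu$ on $[0,1]$ and a function $p$ with*

$$p(t)=p(0)+\int_0^t\xi\,ds+\nu([0,t]),\qquad0<t\le1,$$

*such that $(\lambda,p)\ne0$ and:*

*(i) $\xi(t)\in\overline{\operatorname{co}}\,\{\xi':(\xi',p(t))\in N(S(t),(\bar x(t),\dot{\bar x}(t)))\}$ for almost every $t$;*

*(ii) $\frac{d\nu}{d|\nu|}(t)\in\operatorname{co}\Sigma(t)$ for $|\nu|$-almost every $t$;*

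*(iii) $(p(0),-p(1),-\lambda)\in N(\operatorname{epi}\ell,(E\bar x,\ell(E\bar x)))$;*

*(iv) for almost every $t$, $\langle p(t),v\rangle\le\langle p(t),\dot{\bar x}(t)\rangle$ for all persistent $v$.*

*Remark 3.3.* (a) Suppose that $F(t,\cdot)$ is Lipschitz in a tube about $\bar x$, with integrable rank. A change of time makes the rank constant. Then $\Sigma(t)=\{0\}$, so $\nu=0$, and every velocity is persistent. This is the Lipschitz case of [12, 16, 22]. Adding a closed state constraint $x(t)\in A$ gives $\Sigma(t)\subset N(A,\bar x(t))$, and conditions of the kind found in [23]. Theorem 3.2 does not contain those results of [8] in which the Lipschitz hypothesis is localized in the velocity.

(b) Let $P$ be a closed convex cone with nonempty interior, and suppose only that

$$F(t,y)\subset F(t,y+z)+C|z|\mathbb B\qquad\text{for all }z\in P,$$

where $\mathbb B$ is the closed unit ball. Then all normals satisfy $\langle\xi,z\rangle\le C|z||q|$ for $z\in P$. Hence $\Sigma(t)$ lies in the polar of $P$, and (A1) is impossible. Thus (A2) holds for every such inclusion, although $F(t,\cdot)$ may jump on a dense set.

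**Example 3.4.** The alternative (A1) cannot be omitted. Let $g$ be bounded and measurable, and not almost everywhere equal to a function of bounded variation. Minimize $x_2(1)-x_2(0)$ subject to $x_1=0$ and $\dot x_2=g(t)\dot x_1$. The arc $0$ is optimal, and $\Sigma(t)=\mathbb R\times\{0\}$. Conditions (i)–(iii) force $p_2=-\lambda$, $p_1(0)=p_1(1)=0$ and $p_1=\lambda g$ almost everywhere. Since $p$ has bounded variation, $\lambda=0$ and $p=0$.

**3.3. Proof of Theorem 3.2.** After translating, we may assume that $\bar x=0$ and $\ell(0)=0$. Suppose that (A1) fails.

*Step 1. A one-sided estimate.* Let $U(t)$ be the set of $u\in\mathbb R^n$ with $\langle\xi,u\rangle<0$ for all nonzero $\xi\in\Sigma(t)$. The unit vectors of $\Sigma(t)$ form a compact set whose convex hull misses $0$. Hence $\operatorname{co}\Sigma(t)$ is closed, and $U(t)$ is open and dense in its polar cone.

Let $u\in U(t_0)$. Then there are $\kappa,C,r>0$ such that

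$$\langle\xi,u\rangle+\kappa|\xi|\le C|q|\tag{5}$$

whenever $|t-t_0|<r$, $|y|<r$ and $(\xi,q)\in N_F(S(t),(y,v))$. Otherwise, normals that violate (5) with $\kappa=r=1/j$ and $C=j$, scaled so that $|\xi|=1$, would yield a unit vector $\xi\in\Sigma(t_0)$ with $\langle\xi,u\rangle\ge0$.

A partition of unity on $[0,1]$ now gives a smooth $e:[0,1]\to\mathbb R^n$ and new constants $\kappa,C,r>0$ such that

$$\langle\xi,e(t)\rangle+\kappa|\xi|\le C|q|\tag{6}$$

for all $t$ and all normals at points with $|y|<r$. We scale so that $|e|+\kappa\le1$.

Put $d(t,y,u):=\operatorname{dist}(u,F(t,y))$, which is a normal integrand. Apply Lemma 2.5 to $\delta_{S(t)}$, with $b=0$, $q_0=0$, $M=C$ and the constant field $e(t)+z$. For all sufficiently small $s>0$ it gives

$$d(t,y+s(e(t)+z),u)\le d(t,y,u)+Cs\qquad(|y|<r/2,\ |z|\le\kappa).\tag{7}$$

*Step 2. Penalization.* Let $H:=W^{1,2}$, with $\|x\|_H^2:=|x(0)|^2+\|\dot x\|_2^2$. Define

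$$\Psi_j(x):=\int_0^1d(t,x,\dot x)^2\,dt+\operatorname{dist}\big((Ex,-j^{-3}),\operatorname{epi}\ell\big)^2.$$

This functional is lower semicontinuous, and $\Psi_j(0)^{1/2}\le j^{-3}$. By optimality of $0$, it is positive on a neighborhood of $0$ that does not depend on $j$.

Apply the Borwein–Preiss principle [4], in the Hilbert space form [9, Theorem 1.4.2], to $\Psi_j^{1/2}$. It gives $x_j,x_j'$ with $\|x_j'\|_H<1/j$ and $\|x_j-x_j'\|_H<1/j$ such that $\sigma_j:=\Psi_j(x_j)^{1/2}\le j^{-3}$ and $x_j$ minimizes $\Psi_j^{1/2}+\frac2j\|\cdot-x_j'\|_H^2$. For large $j$ we have $\sigma_j>0$. Since $\Psi_j^{1/2}\le\sigma_j/2+\Psi_j/(2\sigma_j)$, with equality at $x_j$,

$$x_j\text{ minimizes }\ \frac{\Psi_j}{2\sigma_j}+\frac2j\|\cdot-x_j'\|_H^2\ \text{ over }H.\tag{8}$$

Let $v_j^0(t)$ be a measurable nearest point to $\dot x_j(t)$ in $F(t,x_j(t))$. Let $(a_j,\alpha_j)$ be a nearest point to $(Ex_j,-j^{-3})$ in $\operatorname{epi}\ell$. Put

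$$q_j^0:=\frac{\dot x_j-v_j^0}{\sigma_j},\qquad(\zeta_j,-\lambda_j):=\frac{(Ex_j-a_j,\,-j^{-3}-\alpha_j)}{\sigma_j}.$$

Then $v_j^0\to0$ in $L^2$ and $(a_j,\alpha_j)\to0$. Moreover $(\zeta_j,-\lambda_j)\in N_F(\operatorname{epi}\ell,(a_j,\alpha_j))$, so $\lambda_j\ge0$, and

$$\lambda_j^2+|\zeta_j|^2+\|q_j^0\|_2^2=1.\tag{9}$$

*Step 3. Approximate adjoint arcs.* Consider the integrand $L(t,y,v):=\delta_{S(t)}(x_j(t)+y,v)$ at the point $(0,v_j^0)$, with $\Gamma=\emptyset$. If $(x_j+u,v_j^0+w)\in S$ almost everywhere, then $v_j^0+w$ and $(a_j,\alpha_j)$ are competitors in $\Psi_j(x_j+u)$. Expanding the squares in (8) gives (2) with $\eta=0$ and $q_0=q_j^0$. The function $p_0$ and the endpoint vector are

$$p_j^0:=q_j^0+\tfrac4j(\dot x_j-\dot x_j')\qquad\text{and}\qquad\zeta_j+\tfrac4j(x_j(0)-x_j'(0),0).$$

The $L^2$ norm is lower semicontinuous on $L^1$. We can therefore choose $0<\varepsilon_j<1/j$ so that $\|p-p_j^0\|_1\le\varepsilon_j$ implies $\|p\|_2\ge\|p_j^0\|_2-1/j$. Apply Theorem 2.6 with accuracy $\varepsilon_j$, and integrate by parts as in Corollary 2.2(ii). We obtain absolutely continuous $p_j$ and measurable $y_j,v_j,q_j$ with

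$$(\dot p_j(t),q_j(t))\in N_F(S(t),(y_j(t),v_j(t)))\quad\text{a.e.},\tag{10}$$

$$\|y_j\|_\infty+\|v_j\|_2+\|q_j-q_j^0\|_1+\|p_j-q_j^0\|_1+|(p_j(0),-p_j(1))-\zeta_j|\to0,\tag{11}$$

$$\|p_j\|_2\ge\|q_j^0\|_2-o(1).\tag{12}$$

*Step 4. An approximate maximum condition.* We claim that, for large $j$ and almost every $t$,

$$\langle q_j^0(t),v-\dot x_j(t)\rangle\le\tfrac2j|v-\dot x_j(t)|^2\qquad\text{for all }v\in F(t,x_j(t)).\tag{13}$$

Let $w$ be bounded and measurable, with $\dot x_j+w\in F(t,x_j)$ on a measurable set $A$ and $w=0$ off $A$. Fix $0<\theta<1$, and choose $A_i\subset A$ with $1_{A_i}\to\theta1_A$ weak-star. Define $z_i$ by $z_i(0)=0$, with $\dot z_i=w$ on $A_i$ and $\dot z_i=-\theta w/(1-\theta)$ elsewhere. Then $z_i\to0$ uniformly and weakly in $H$. Choose positive $s_i\to0$ with $\|z_i\|_\infty\le\kappa s_i$, and put $x^i:=x_j+z_i+s_ie$.

By (7),

$$d(t,x^i,\dot x^i)\le d(t,x_j,\dot x_j+\dot z_i)+O(s_i)$$

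uniformly in $t$. The distance on the right vanishes on $A_i$, and elsewhere it is at most $|\sigma_jq_j^0-\theta w/(1-\theta)|$. Consequently

$$\limsup_i\Psi_j(x^i)\le\Psi_j(x_j)-2\theta\sigma_j\int\langle q_j^0,w\rangle+\frac{\theta^2}{1-\theta}\|w\|_2^2.$$

At the same time

$$\|x^i-x_j'\|_H^2\to\|x_j-x_j'\|_H^2+\frac\theta{1-\theta}\|w\|_2^2.$$

Use (8), divide by $\theta$ and let $\theta\downarrow0$. This gives $\int\langle q_j^0,w\rangle\le\frac2j\|w\|_2^2$, and (13) follows by measurable selection.

*Step 5. Passage to the limit.* By (6), (10) and an integration by parts, for large $j$,

$$\kappa\|\dot p_j\|_1\le C\|q_j\|_1+\|\dot e\|_\infty\|p_j\|_1+|p_j(0)|+|p_j(1)|.$$

The right side is bounded, by (9) and (11). Thus the $p_j$ are uniformly bounded and have uniformly bounded variation.

By the subsequence splitting lemma [1, Section 5.2], along a subsequence there are pairwise disjoint measurable sets $B_j$ such that the functions $\dot p_j1_{B_j^c}$ are uniformly integrable. Passing to further subsequences, we arrange that

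- $\dot p_j1_{B_j^c}\to\xi$ weakly in $L^1$;
- $\dot p_j1_{B_j}\,dt\to\nu$ weak-star, and the measures $|\dot p_j|1_{B_j}\,dt$ also converge weak-star;
- $\lambda_j\to\lambda$ and $p_j(0)\to p(0)$.

Define $p$ as in (A2). Then $p_j(t)\to p(t)$ at $0$, at $1$, and at all but countably many other points. Hence $p_j\to p$ in $L^2$, and (9), (11) and (12) give

$$\lambda^2+|p(0)|^2+|p(1)|^2+\|p\|_2^2\ge1.$$

Thus $(\lambda,p)\ne0$. Condition (iii) follows from (11) and the definition of the limiting normal cone.

By (11), $q_j$ and $q_j^0$ converge to $p$ in $L^1$. We may assume that they converge almost everywhere, and that $v_j\to0$ and $\dot x_j\to0$ almost everywhere. For almost every $t$ the sets $F(t,x_j(t))$ are nonempty, so each persistent velocity is a limit of their elements. Hence (13) gives (iv).

Each $t$ lies in at most one $B_j$. By (10), for almost every $t$, every cluster point $\xi'$ of the sequence $\dot p_j(t)1_{B_j^c}(t)$ therefore satisfies $(\xi',p(t))\in N(S(t),(0,0))$. A weak limit in $L^1$ lies almost everywhere in the closed convex hull of the pointwise cluster points [2]. This proves (i).

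Finally, fix $u\in\mathbb Q^n$ and let $u\in U(t_0)$. By (5), $\langle\dot p_j,u\rangle\le C|q_j|$ almost everywhere on a relatively open interval about $t_0$, for large $j$. Since $q_j$ converges in $L^1$ and the measure of $B_j$ tends to zero, $\int_{B_j}|q_j|\to0$. Hence the measure $\langle\nu,u\rangle$ is nonpositive on that interval. Countably many such intervals cover $\{t:u\in U(t)\}$. It follows that, for $|\nu|$-almost every $t$,

$$\Big\langle\frac{d\nu}{d|\nu|}(t),u\Big\rangle\le0\qquad\text{for all }u\in U(t)\cap\mathbb Q^n.$$

These vectors $u$ are dense in the polar of the closed cone $\operatorname{co}\Sigma(t)$, so the bipolar theorem gives (ii). $\square$

## References

1. F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.
2. Z. Artstein, A note on Fatou's lemma in several dimensions, *J. Math. Econom.* **6** (1979), 277–282.
3. S. M. Aseev, On an optimal control problem with discontinuous integrand, *Proc. Steklov Inst. Math.* **304** (2019), Suppl. 1, S3–S13.
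4. J. M. Borwein and D. Preiss, A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions, *Trans. Amer. Math. Soc.* **303** (1987), 517–527.
5. J. M. Borwein, J. S. Treiman and Q. J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, *Trans. Amer. Math. Soc.* **350** (1998), 2409–2429.
6. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. **580**, Springer, Berlin, 1977.
7. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
8. F. H. Clarke, Necessary conditions in dynamic optimization, *Mem. Amer. Math. Soc.* **173** (2005), no. 816.
9. F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.
10. G. Dal Maso and H. Frankowska, Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton–Jacobi equations, *Appl. Math. Optim.* **48** (2003), 39–66.
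11. M. Fabian, A. Y. Kruger and P. Mehlitz, Fuzzy multiplier, sum and intersection rules in non-Lipschitzian settings: decoupling approach revisited, *J. Math. Anal. Appl.* **532** (2024).
12. A. D. Ioffe, Euler–Lagrange and Hamiltonian formalisms in dynamic optimization, *Trans. Amer. Math. Soc.* **349** (1997), 2871–2900.
13. A. D. Ioffe, On generalized Bolza problem and its application to dynamic optimization, *J. Optim. Theory Appl.* **182** (2019), 285–309.
14. A. D. Ioffe and R. T. Rockafellar, The Euler and Weierstrass conditions for nonsmooth variational problems, *Calc. Var. Partial Differential Equations* **4** (1996), 59–87.
15. A. Y. Kruger and P. Mehlitz, Optimality conditions, approximate stationarity, and applications – a story beyond Lipschitzness, *ESAIM Control Optim. Calc. Var.* **28** (2022), Paper 42.
16. B. S. Mordukhovich, Discrete approximations and refined Euler–Lagrange conditions for nonconvex differential inclusions, *SIAM J. Control Optim.* **33** (1995), 882–915.
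17. H. V. Ngai and M. Théra, A fuzzy necessary optimality condition for non-Lipschitz optimization in Asplund spaces, *SIAM J. Optim.* **12** (2002), 656–668.
18. R. T. Rockafellar, Dual problems of Lagrange for arcs of bounded variation, in *Calculus of Variations and Control Theory*, Academic Press, New York, 1976, 155–192.
19. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
20. M. Sion, On general minimax theorems, *Pacific J. Math.* **8** (1958), 171–176.
21. J. Vanderwerff and Q. J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.* **126** (1998), 2691–2697.
22. R. B. Vinter and H. Zheng, The extended Euler–Lagrange condition for nonconvex variational problems, *SIAM J. Control Optim.* **35** (1997), 56–77.
23. R. B. Vinter and H. Zheng, Necessary conditions for optimal control problems with state constraints, *Trans. Amer. Math. Soc.* **350** (1998), 1181–1204.
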